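# A Short Proof of Local Superlinear Convergence for a Prediction-Correction Generalized Eigenvalue Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local superlinear convergence theorem stated by Luo, Lin, and Wu for their prediction-correction method. The setting is a real symmetric pair $(A,B)$ with $B$ positive definite, and we assume that one Rayleigh quotient of the iteration is close enough to the smallest eigenvalue. First, two triangle inequalities bound the effect of a single step. Second, a scalar recurrence shows that eventually every step is accepted and the time step is enlarged, which gives the rate. The initial time step is arbitrary, and the smallest eigenvalue may be multiple. Finally, an example shows that the closeness assumption cannot be dropped.

## 1. Introduction

This paper concerns the computation of the smallest eigenvalue of a symmetric definite pair $(A,B)$. Following the continuous methods of Gao, Golub, and Liao [1], Luo, Lin, and Wu [2] combined an implicit Euler predictor, a normalization, and a time-step rule of trust-region type. Their main result [2, Theorem 2] is that the error angles of this method converge locally superlinearly. They follow the tangent analysis of shifted inverse iteration [3]: they expand the iterate in eigenvectors, bound the time steps from below, prove linear convergence, and then upgrade the rate. We know of no other proof for this algorithm.

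Several earlier works are closely related. Dynamical methods for the standard eigenvalue problem appear in [4, 5], which we know only through [2]. Projected pseudotransient continuation is analyzed in [6], and the equivalence of normalized linearly implicit Euler steps with inverse iteration for $B=I$ is discussed in [7]. For unconstrained optimization, Higham [8] showed that trust-region control of the time step produces geometrically decreasing error ratios. We obtain a rate of the same type.

Our proof needs no eigenvector expansion of the iterates, no tangent recursion, no preliminary lower bound on the time steps, and no linear convergence stage. We measure the error by $e_k=(\lambda_k-\lambda^*)^{1/2}$, which is a seminorm of the iterate. This device is classical; see, for example, [9]. The main observation is that, near the solution,

$$u_k=1+2\Delta t_k e_k\qquad\text{satisfies}\qquad u_{k+1}\le 1+\gamma_2u_k,$$

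whether the step is accepted or rejected. Here $\gamma_2<1$ is the reduction factor of the time step. The argument also closes gaps in the original proof, which are described in Remark 4.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For a symmetric matrix $M\succeq0$, we write $\|v\|_M=(v^TMv)^{1/2}$, which is a seminorm.

## 2. The Dynamical Model

Let $A$ and $B$ be real symmetric $n\times n$ matrices with $B$ positive definite, and let $\lambda^*$ be the smallest eigenvalue of $Ax=\lambda Bx$. It is the minimum of $x^TAx$ subject to $\|x\|_B=1$, so $A-\lambda^*B\succeq0$. The normalized eigenpairs are the steady states of

$$\frac{dx}{dt}=-(A-\lambda B)x,\qquad \|x\|_B=1. \tag{1}$$

This system motivates the method. Its trajectories are not used in the proof.

## 3. The Prediction-Correction Method

The method of [2] takes an implicit Euler step for (1) with $\lambda$ frozen and then normalizes the result. Its parameters satisfy $0<\eta_1<\eta_2<1$ and $0<\gamma_2<1<\gamma_1$.

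*Algorithm 1* (Luo, Lin, and Wu [2]).

*Step 1.* Choose $\Delta t_0>0$ and $x_0$ with $\|x_0\|_B=1$.

*Step 2.* For $k=0,1,2,\dots$, do the following.

(a) Put $\lambda_k=x_k^TAx_k$ and solve

$$\bigl(I+\Delta t_k(A-\lambda_kB)\bigr)p_k=x_k. \tag{2}$$

(b) Put $\rho_k=\bigl|1-\|p_k\|_B\bigr|$. If $\rho_k<\eta_2$, accept the step and set $x_{k+1}=p_k/\|p_k\|_B$. Otherwise reject it and set $x_{k+1}=x_k$.

(c) Set

$$\Delta t_{k+1}=\begin{cases}\gamma_1\Delta t_k,&\rho_k<\eta_1,\\ \Delta t_k,&\eta_1\le\rho_k<\eta_2,\\ \gamma_2\Delta t_k,&\rho_k\ge\eta_2.\end{cases} \tag{3}$$

We omit the stopping test because we study the infinite sequence. In [2], the matrix in (2) is tacitly assumed to be nonsingular. To avoid this assumption, we put $\rho_k=\infty$ when it is singular, so that the step is rejected.

## 4. Local Convergence Analysis

As in [2], write $B=L^TL$. For an eigenvector $x^*$ belonging to $\lambda^*$ with $\|x^*\|_B=1$, the error angle is $\phi_k=\angle(Lx_k,Lx^*)\in[0,\pi]$. Equivalently,

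$$\|x_k-x^*\|_B=2\sin(\phi_k/2). \tag{4}$$

We first normalize the problem. If $A=\lambda^*B$, then $x_k=x_0$ is an eigenvector and $\rho_k=0$ for all $k$, so the theorem below is trivial. Otherwise, put $a=\|A-\lambda^*B\|$ and $b=\|B\|$, and replace

$$A,\quad B,\quad x_k,\quad \Delta t_k\qquad\text{by}\qquad (A-\lambda^*B)/a,\quad B/b,\quad \sqrt b\,x_k,\quad a\Delta t_k .$$

This preserves the matrix in (2), the numbers $\rho_k$, and the angles, and it multiplies $\lambda_k-\lambda^*$ by $b/a$. We may therefore assume that

$$\lambda^*=0,\qquad 0\preceq A\preceq I,\qquad 0\prec B\preceq I.$$

Let $g\in(0,1]$ be the smallest positive eigenvalue of the matrix $A$. For $M\in\{A,B\}$ and $h>0$, we have $M^2\preceq M\preceq I$ and $A(I+hA)^2\succeq(1+gh)^2A$. That is, for every $v$,

$$\|Mv\|\le\|v\|_M\le\|v\|,\qquad \|(I+hA)v\|_A\ge(1+gh)\|v\|_A. \tag{5}$$

**Theorem 2.** *There is a $\delta>0$, depending only on $A$, $B$, $\eta_1$, $\gamma_1$, and $\gamma_2$, with the following property. Let $(x_k,\lambda_k)$ be generated by Algorithm 1 with any $\Delta t_0>0$, and suppose that $\lambda_{k_0}-\lambda^*\le\delta$ for some $k_0$. Then $x_k$ converges to an eigenvector $x^*$ belonging to $\lambda^*$, and the error angles tend to zero superlinearly. More precisely, there is a constant $K$, depending on the sequence, such that for all large $k$ the step is accepted and*

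$$\Delta t_{k+1}=\gamma_1\Delta t_k,\qquad \phi_{k+1}\le K\gamma_1^{-k}\phi_k. \tag{6}$$

*Proof.* We work with the normalized problem and renumber so that $k_0=0$. Put

$$e_k=\|x_k\|_A=\sqrt{\lambda_k},\qquad u_k=1+2\Delta t_ke_k,\qquad c=\frac4g,\qquad \theta=\min\Bigl\{\frac{\gamma_2}{\gamma_1},\frac{\eta_1(1-\gamma_2)}4\Bigr\}.$$

Take $\delta=(\theta/c)^2$, so that $ce_0\le\theta<1$.

*One step.* Suppose that $ce_k\le1$ and that the matrix in (2) is nonsingular. Drop the index $k$, and write $h=\Delta t_k$, $s=1/\|p\|_B$, $z=sp$, and $f=\|z\|_A$. Thus $z$ is the trial point, $f$ is its error, and $\|z\|_B=\|x\|_B=1$. Equation (2) reads

$$sx=(I+hA)z-he^2Bz. \tag{7}$$

By (5), the triangle inequalities for $\|\cdot\|_B$ and $\|\cdot\|_A$ give

$$|s-1|\le\|sx-z\|_B\le hf+he^2,\qquad (1+gh)f\le se+he^2. \tag{8}$$

Inserting the first bound into the second yields $(1+gh)f\le e+hef+he^3+he^2$. Since $e\le g/4<1$, it follows that

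$$(1+gh/2)\,f\le e(1+2he)=eu. \tag{9}$$

Now $u\le1+gh/2$ and $2he^2\le ceu$. Hence (9) and (8) give

$$f\le e,\qquad 2hf\le ceu,\qquad |s-1|\le\|sx-z\|_B\le ceu. \tag{10}$$

*The time steps.* A rejected step leaves $e_k$ unchanged, so (10) and induction give $ce_k\le\theta$ for all $k$. By (3) and (10),

$$u_{k+1}\le\begin{cases}1+2\gamma_1hf\le1+\gamma_1\theta u_k&\text{if step $k$ is accepted},\\ 1+2\gamma_2he&\text{if step $k$ is rejected}.\end{cases}$$

In both cases,

$$u_{k+1}\le1+\gamma_2u_k. \tag{11}$$

Therefore $u_k\le\gamma_2^ku_0+1/(1-\gamma_2)$, and there is an $N$ such that

$$u_k<\frac{2}{1-\gamma_2},\qquad ce_ku_k\le\theta u_k<\frac{\eta_1}2\qquad(k\ge N). \tag{12}$$

Let $k\ge N$. Then $he^2\le ceu<1$, so the matrix $I+hA-he^2B$ in (2) is positive definite. By (10) and (12), $|s-1|<\eta_1/2<1/2$, and so $\rho_k=|s-1|/s<\eta_1$. Thus every step from $N$ on is accepted and multiplies the time step by $\gamma_1$. The middle inequality in (10) now gives

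$$e_{k+1}\le\frac{cu_k}{2\Delta t_k}\,e_k\le\frac{c\,\gamma_1^{N-k}}{(1-\gamma_2)\Delta t_N}\,e_k\qquad(k\ge N). \tag{13}$$

*The angles.* For $k\ge N$, (10) and (12) give

$$\|x_{k+1}-x_k\|_B\le\|z-sx\|_B+|s-1|=O(e_k).$$

By (13), $e_{k+1}\le e_k/2$ for large $k$. Summing, we see that $x_k$ has a limit $x^*$ and that $\|x_k-x^*\|_B=O(e_k)$. The limit satisfies $\|x^*\|_B=1$ and $\|x^*\|_A=0$, so $Ax^*=0$. Conversely, $e_k=\|x_k-x^*\|_A=O(\|x_k-x^*\|_B)$. By (4), $\phi_k$ and $e_k$ are therefore bounded by constant multiples of each other for large $k$, and (6) follows from (13). $\square$

*Remark 3.* The rate in (6) is sharp. Equation (7) also gives $se\le(1+h)f+he^2$. By (10) and (12), $s\to1$ and $\Delta t_{k+1}e_{k+1}=O(e_k)\to0$. Hence, for large $k$,

$$e_{k+1}\ge\frac{s-he}{1+h}\,e_k\ge\frac{e_k}{2(1+\Delta t_k)}.$$

It follows that $\phi_{k+1}\ge K'\gamma_1^{-k}\phi_k$ for some $K'>0$ and all large $k$. This is the two-sided behavior that Higham [8] found for his method.

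*Remark 4.* Put $C=L^{-T}AL^{-1}$ and $y_k=Lx_k$. In these variables, (2) becomes

$$\bigl(I+\Delta t_k\,LL^T(C-\lambda_kI)\bigr)Lp_k=y_k.$$

Formula (35) of [2] omits the factor $LL^T$, which is the identity only when $B=I$. The calculation there thus describes Algorithm 1 for the pair $(C,I)$ rather than for $(A,B)$. Theorem 2 applies to both pairs. The proof in [2] also does not treat rejected steps, and it infers $\Delta t_k\to\infty$ without estimating $\rho_k$ for large time steps. Inequalities (10)–(12) settle these two points.

## 5. An Example

In [2], the theorem is introduced as a local result, and closeness to the solution is assumed within the proof. Our form of this assumption loses nothing. If the error angles of a sequence tend to zero at all, then $\lambda_k\to\lambda^*$, and Theorem 2 applies. The following example shows that some such assumption is necessary.

*Example 5.* Take the default value $\eta_2=3/4$ of [2], and let

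$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad L=\begin{bmatrix}1&12\\0&1\end{bmatrix},\qquad B=L^TL=\begin{bmatrix}1&12\\12&145\end{bmatrix}.$$

The eigenvalues are $0$ and $1$, with normalized eigenvectors $x^*=(1,0)^T$ and $v=(-12,1)^T$. Choose $x_0=\frac1{13}(-48,5)^T$ and $\Delta t_0=169/576$. Then $\lambda_0=25/169$, and (2) is the nonsingular system

$$\frac1{576}\begin{bmatrix}551&-300\\-300&-2880\end{bmatrix}p_0=x_0.$$

Its solution is $p_0=\frac4{13}v$. Since $\rho_0=9/13<3/4$, the step is accepted. Consequently $x_k=v$ and $\phi_k=\pi/2$ for all $k\ge1$.

In this example, $1-\lambda_0>3/4$ and $\|Lx_0-Lx^*\|^2=2/13<3/8$. The starting point therefore satisfies the closeness conditions (31) of [2], with the value $\varepsilon_1=3/4$ suggested there. Those conditions alone do not ensure convergence for general $B$.

## 6. Conclusions

The local superlinear convergence of the method of Luo, Lin, and Wu follows from the two triangle inequalities (8) and the scalar recurrence (11). Once one Rayleigh quotient is close enough to $\lambda^*$, the argument applies to every symmetric definite pair, every initial time step, and every multiplicity of $\lambda^*$. It also gives the sharp rate (6). We have not tried to optimize the threshold $\delta$.
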